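# GROWTH OF THE CONDITION NUMBER FOR TIME-INVARIANT LINEAR INEQUALITIES AND LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The exact order of growth in the number $n$ of periods is found for Mangasarian's condition number of a strongly stable system of linear inequalities and equalities whose matrices are banded, block lower triangular and block Toeplitz. With the least error-bound constant in any $p$-norm, the order is $1$, $n^\kappa$ or $n^{\kappa-1}\rho^{-n}$ according as $\rho>1$, $\rho=1$ or $\rho<1$. The radius $\rho$ and the integer $\kappa$ are read from a single linear program with a complex parameter, whose size does not depend on $n$. For linear programs with such a constraint matrix a lower bound is given. Suppose that the value of the matrix game defined by the symbol is nonzero at $0$ and has a first positive zero $\rho\neq1$. Then the condition number of the program grows exponentially, at a rate of at least $\max\{\rho,1/\rho\}$, for all costs and right-hand sides. This rate is attained.

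AMS (MOS) Subject Classifications: 15A39, 15B05, 90C05, 65F35

Key Words: Linear inequalities, condition number, Toeplitz matrices, multiperiod linear programming

## SIGNIFICANCE AND EXPLANATION

Planning models often repeat the same constraints in every period. For repeated equations, the roots of a characteristic polynomial tell how fast errors can grow with the length of the plan. We give the corresponding rule for repeated equations and inequalities that are solvable for every right-hand side. We also show that a linear program can have an exponentially large condition number although its constraints remain well conditioned.

## 1. Introduction

For a matrix function $E(z)=E_0+E_1z+\cdots$, let $T_n(E)$ be the block lower triangular matrix with blocks $E_{t-j}$, $0\le j\le t<n$. If $E$ is a square polynomial matrix with $E_0$ nonsingular, then $T_n(E)^{-1}=T_n(E^{-1})$. Consequently the condition number of $T_n(E)$ has the order

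$$\Lambda_n=\begin{cases}1&\text{if }\rho>1,\\ n^{\kappa}&\text{if }\rho=1,\\ n^{\kappa-1}\rho^{-n}&\text{if }\rho<1,\end{cases}\tag{1}$$

where $\rho$ is the least modulus of a pole of $E^{-1}$ and $\kappa$ is the highest order of a pole of that modulus.

Mangasarian [12] extended the condition number to systems $Ax\le b$, $Cx=d$. By Hoffman's theorem [7] there is a least number $\mu_p(A,C)$ such that

$$\operatorname{dist}_p(x,S)\le\mu_p(A,C)\,\|(Ax-b)_+,\,Cx-d\|_p\tag{2}$$

for all $x$ and all $(b,d)$ whose solution set $S$ is nonempty. The condition number is

$$\nu_p(A,C)=\mu_p(A,C)\left\|\begin{matrix}A\\C\end{matrix}\right\|_p.\tag{3}$$

In [12] an explicit constant is used in (2). It is never smaller than $\mu_p$, and for $p=\infty$ it equals $\mu_p$ for every system considered here (Remark 2). The pair $(A,C)$ is *strongly stable* if the system is solvable for every $(b,d)$. Equivalently, $C$ has full row rank and $Ax<0$, $Cx=0$ is solvable. For strongly stable systems without equalities, [12, Theorem 3] obtains $\mu_\infty$ from one linear program.

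We ask what becomes of (1) for the $n$-period system

$$T_n(A)x\le b,\qquad T_n(C)x=d,\tag{4}$$

where $A(z)$ and $C(z)$ are real polynomial matrices, and whether one linear program can describe all horizons $n$ at once. For strongly stable systems, Theorem 1 shows that (1) remains true. Now $\rho$ is the radius of the largest disc about the origin on which a certain parametric linear program is feasible, and $\kappa$ is the highest order with which its value blows up at the boundary. Without equalities only the nonnegative real axis matters (Corollary 1). With equalities, singularities at different points of the critical circle can add their orders, which cannot happen for equations alone (Example 1).

In Section 3 we bound from below the condition number that [12] assigns to a linear program. We assume there that the primal or the dual constraints are strongly stable and have a finite radius $\rho$. The growth is then exponential unless $\rho=1$.

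Sharp formulas for the constant in (2) for a given matrix are due to Li [11] and to Peña, Vera and Zuluaga [13]. The constant of the optimality system of a linear program enters the convergence rates of Applegate, Hinder, Lu and Lubin [1]. For Toeplitz *equations*, including nontriangular ones, the growth of condition numbers is treated by Böttcher and Grudsky [4] and, in the block case, by Bogoya et al. [3].

For inequalities the closest earlier work concerns convex processes. Their exponential growth rates were studied for von Neumann models in [10] and for monotone processes in [15]. Aubin, Frankowska and Olech [2], and Phat and Dieu [14] in discrete time, tested controllability by means of real eigenvalues. Einsiedler, Mouat and Tuncel [5] characterized by local conditions the modules of polynomial vectors that contain an element with positive coefficients. The role of the positive axis in Corollary 1 is in the spirit of these results. The passage from positive values to positive coefficients is due to Pólya [6], and we also use Jeroslow's idea [8] of solving a linear program over a field of rational functions. To our knowledge the exact order of growth, the interaction of equalities with inequalities, and the bound of Section 3 have not been given before.

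Our notation is as follows. In (4), $A(z)$ is $m\times r$ and $C(z)$ is $k\times r$, with $m+k\ge1$. A vector over $n$ periods has blocks $x_0,\dots,x_{n-1}$, and $[f]_t$ is the $t$th Taylor coefficient of $f$ at $0$. Thus $T_n(A)x$ lists the first $n$ coefficients of $A(z)\sum x_tz^t$. Reversing the order of the periods turns $T_n(A)^T$ into $T_n(A^T)$. A vector of ones is $e$, and $p^*$ is the exponent dual to $p$. For a complex number $\xi$ we put $\langle\xi\rangle=\max\{|\operatorname{Re}\xi|,|\operatorname{Im}\xi|\}$. The operations $\langle\cdot\rangle$, $|\cdot|$ and $(\cdot)_+$ act entrywise. A pole of order $0$ means no pole. The positive constants $\gamma$ and $\Gamma$ may change from line to line. They, and the constants implied by $O$ and $\asymp$, do not depend on $n$ or $p$.

## 2. Growth of the Condition Number for a System of Inequalities and Equalities

We assume throughout this section that $(A(0),C(0))$ is strongly stable. This is equivalent to the strong stability of (4), which can then be solved one period at a time. For complex $z$ consider the linear program

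$$\varphi(z):=\min_{X\in\mathbb C^{r\times k},\,u\in\mathbb R^r}\left\{\max_{i,l}\{\langle X_{il}\rangle,|u_i|\}\ \middle|\ \begin{array}{l}C(z)X=I,\quad C(|z|)u=0\\ \langle A(z)X\rangle e+A(|z|)u\le-e\end{array}\right\},\tag{5}$$

with $\varphi(z)=\infty$ if it is infeasible. Let $\rho\le\infty$ be the radius of the largest open disc about $0$ on which $\varphi$ is finite.

By the Hermite form [9, Section 6.3] there is a real polynomial matrix $(U,N)$, with polynomial inverse, such that

$$C\,(U,N)=(L,0),\qquad L\text{ of size }k\times k.\tag{6}$$

The matrix $C(z)$ has full row rank exactly where $\det L(z)\ne0$. At such points $P=UL^{-1}$ is a right inverse of $C$, and the columns of $N$ span the kernel of $C$. If $k=0$ we take $N=I$ and $\det L=1$.

**Lemma 1.** *We have $\rho>0$, and $\varphi$ is locally bounded on $|z|<\rho$. Let $0<\sigma=|\zeta|\le\rho$. For $s$ just below $\sigma$, the program (5) at $z=s\zeta/\sigma$ and its dual have optimal solutions that are rational functions of $s$, and*

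$$\varphi(s\zeta/\sigma)\asymp(\sigma-s)^{-\kappa(\zeta)}\tag{7}$$

*for an integer $\kappa(\zeta)\ge0$. If $\rho<\infty$, then*

$$\kappa:=\max_{|\zeta|=\rho}\kappa(\zeta)$$

*is at least $1$ and is attained on the finite set $Z=\{\rho\}\cup\{\zeta:|\zeta|=\rho,\ \det L(\zeta)=0\}$.*

**Proof.** The program is feasible throughout an open or closed disc about $0$ if and only if $\det L$ has no zero in the disc and $A(s)N(s)\eta<0$ is solvable for each $s\ge0$ in the disc. For sufficiency, take $X=P(z)$ and let $u$ be a large multiple of $N(|z|)\eta$. This choice also shows local boundedness. If the two conditions hold on a closed disc, they hold on a larger one. Hence $\rho>0$, and if $\rho<\infty$ the program is infeasible at some $\zeta_0$ with $|\zeta_0|=\rho$.

Along a ray the data of (5) are polynomials in $s$. Order the field $\mathbb R(s)$ by the sign just below $\sigma$. The program is feasible over this field, since a Farkas certificate would give infeasibility for $s$ just below $\sigma$. It is bounded below by $0$. The duality theorem holds over every ordered field, and so gives rational optimal solutions. The finitely many relations expressing their optimality remain true for $s$ just below $\sigma$. Since $m+k\ge1$, the constraints keep $\varphi$ away from zero on bounded sets, and (7) follows.

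If $\kappa(\zeta_0)=0$, a limit of bounded solutions would be feasible at $\zeta_0$. Thus $\kappa(\zeta_0)\ge1$. Finally, let $|\zeta|=\rho$ and $\zeta\notin Z$. Then $P$ is bounded near $\zeta$. Taking $X=P(z)$, and for $u$ a fixed multiple of the optimal $u$ at the point $|z|$, gives $\kappa(\zeta)\le\kappa(\rho)$. □

We can now state the main result.

**Theorem 1.** *Let $(A(0),C(0))$ be strongly stable, let $\rho$ and $\kappa$ be obtained from (5), and let $\Lambda_n$ be given by (1). Then for $n\ge1$ and $1\le p\le\infty$,*

$$\nu_p(T_n(A),T_n(C))\asymp\mu_p(T_n(A),T_n(C))\asymp\Lambda_n.\tag{8}$$

*Moreover there are real rational functions $X(z)$ and $u(z)$, depending only on $A$ and $C$, with the following property. Given $x,b,d$, put $\delta=T_n(C)x-d$ and $\beta_t=\|((T_n(A)x-b)_t)_+,\delta_t\|_\infty$. Then*

$$\bar x=x-T_n(X)\delta+T_n(u)\beta\tag{9}$$

*solves (4), and $\|x-\bar x\|_p\le\Gamma\Lambda_n\|(T_n(A)x-b)_+,\delta\|_p$.*

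**Remark 1.** In each period the correction (9) uses only present and past residuals, and a fixed recurrence computes it in $O(n)$ arithmetic operations. Thus knowledge of future residuals improves the worst-case error bound by at most a constant factor.

The proof needs two further lemmas. The first is the standard dual estimate for Hoffman's constant; compare [12, 13].

**Lemma 2.** *Let $A$ and $C$ be constant matrices and let $w\ge0$ have support $J$. If $(A_J,C)$ is strongly stable, then for every $v$,*

$$\|w,v\|_{p^*}\le\mu_p(A,C)\,\|A^Tw+C^Tv\|_{p^*}.\tag{10}$$

*Also, deleting inequalities never increases $\mu_p$.*

**Proof.** Assume $(w,v)\neq0$. Choose $b_J\le0$ and $d$ with $\|b_J,d\|_p=1$ and $w_J^Tb_J+v^Td=-\|w,v\|_{p^*}$. Take the other $b_i$ positive and so large that the system is solvable. By (2) at the origin it has a solution $x$ with $\|x\|_p\le\mu_p$. Then $(A^Tw+C^Tv)^Tx\le-\|w,v\|_{p^*}$, which gives (10).

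For the last assertion, give the deleted inequalities right-hand sides so large that they hold both at the given point and at some solution of the remaining system, and apply (2). □

**Remark 2.** For $p=\infty$ the constant of [12] is the maximum of $\|w,v\|_1$ over certain multipliers with $w\ge0$ and $\|A^Tw+C^Tv\|_1\le1$. Lemma 2 applies to all of them if the system is strongly stable. It also applies if there are no equalities, because the vertex condition in [12] then makes the rows of $A_J$ linearly independent. In both cases that constant is therefore $\mu_\infty$.

The next lemma constructs the functions in (9). If $\rho=\infty$, it is to be read with $2$ in place of $\rho$ and with $\kappa=1$. This is legitimate by Lemma 1, since the proof uses only feasibility on $|z|<\rho$ and the bounds $\kappa(\zeta)\le\kappa$.

**Lemma 3.** *There are real rational functions $X(z)$ and $u(z)$, with Taylor coefficients $O((t+1)^{\kappa-1}\rho^{-t})$, such that $CX=I$, $Cu=0$ and*

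$$|[AX]_t|\,e+[Au]_t\le\begin{cases}-e&\text{if }t=0,\\0&\text{if }t\ge1.\end{cases}\tag{11}$$

**Proof.** For each $\zeta\in Z$ take the rational optimal solution of Lemma 1. Regard its matrix part $X^\zeta$ as a rational function of $z=s\zeta/\rho$, and its vector part $u^\zeta$ as a rational function of $s$. They have poles of order at most $\kappa$, at $\zeta$ and at $\rho$ respectively. The identities $CX^\zeta=I$ and $Cu^\zeta=0$ hold on a segment and hence identically.

By (6) we may write $\sum_{\zeta\in Z}u^\zeta=N\eta$, where $\eta$ is real and rational with a pole of order at most $\kappa$ at $\rho$. Put $y=-AN\eta$. For $s$ just below $\rho$ and every $\zeta\in Z$,

$$y(s)\ge e+\langle(AX^\zeta)(s\zeta/\rho)\rangle e.\tag{12}$$

Let $j_i\ge0$ be the order of the pole of $y_i$ at $\rho$. By (12), row $i$ of $AX^\zeta$ has a pole of order at most $j_i$ at $\zeta$.

*Construction of $X$.* Write $X^\zeta=P+NQ^\zeta$ with $Q^\zeta$ rational. Let $Q$ be the sum over $\zeta\in Z$ of the principal part of $Q^\zeta$ at $\zeta$, and put $X=P+NQ$. Then $CX=I$, all poles of $X$ in $|z|\le\rho$ lie in $Z$, and $X-X^\zeta$ is holomorphic at $\zeta$. Thus on $|z|=\rho$ the poles of $X$ have order at most $\kappa$, and those of row $i$ of $AX$ have order at most $j_i$. Averaging $X(z)$ with $\overline{X(\bar z)}$ keeps these properties and makes $X$ real.

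Partial fractions now give the required bound on $[X]_t$. For every $R>\rho$ close enough to $\rho$ they also give

$$\text{row }i\text{ of }[AX]_t=\begin{cases}O((t+1)^{j_i-1}\rho^{-t})&\text{if }j_i\ge1,\\O(R^{-t})&\text{if }j_i=0.\end{cases}\tag{13}$$

If $m=0$, take $u=0$. Assume from now on that $m\ge1$.

*Positivity on the whole interval.* Let $\eta^0$ be the Laurent expansion of $\eta$ at $\rho$ through its constant term. Then $-AN\eta^0=y+O(\rho-s)\ge e/2$ for $s$ just below $\rho$. Near each point of $[0,\rho)$ some constant vector $\eta'$ satisfies $-AN\eta'\ge e/2$. A partition of unity therefore gives a continuous $\eta^1$ on $[0,\rho)$ that satisfies $-AN\eta^1\ge e/2$ and equals $\eta^0$ near $\rho$.

The function $(\eta^1-\eta^0)/(\rho-s)$ extends continuously to $[0,\rho]$. Approximate it uniformly by a real polynomial vector $\pi$, and put $\tilde\eta=\eta^0+(\rho-z)\pi$. For a close enough approximation, $\tilde y=-AN\tilde\eta\ge e/4$ on $[0,\rho)$. The only possible finite pole of $\tilde y$ is $\rho$, where $\tilde y-y$ vanishes. Hence

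$$\tilde y_i(z)=f_i(z)(1-z/\rho)^{-j_i},$$

where $f_i$ is a polynomial that is positive on $[0,\rho]$. Fix $R>\rho$ such that (13) holds and every $f_i$ is positive on $[0,R]$.

*Positivity of the coefficients.* By Pólya's theorem [6, Theorem 56], a polynomial positive on $[0,1]$ can be written, for every large $K$, as $\sum_{j=0}^K\alpha_j\tau^j(1-\tau)^{K-j}$ with all $\alpha_j>0$. With $\tau=z/R$ and a common $K$ this gives

$$\frac{f_i(z)}{(1-\tau)^{K+1}}=\sum_{j=0}^K\frac{\alpha_{ij}\tau^j}{(1-\tau)^{j+1}},\qquad\alpha_{ij}>0.$$

So the coefficients of $\tilde y_i(z)(1-z/R)^{-K-1}$ are at least those of

$$\alpha_{i0}(1-z/R)^{-1}(1-z/\rho)^{-j_i}.$$

These are at least $\gamma R^{-t}$, and if $j_i\ge1$ they are also at least $\gamma(t+1)^{j_i-1}\rho^{-t}$. By (13), the function

$$u(z)=\Gamma(1-z/R)^{-K-1}N(z)\tilde\eta(z)$$

satisfies (11) when $\Gamma$ is large. Clearly $Cu=0$. The only possible pole of $u$ in $|z|<R$ is at $\rho$ and has order at most $\kappa$, which gives the bound on $[u]_t$. □

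**Proof of Theorem 1.** The norm of the matrix of (4) lies between the norm of its diagonal block and the sum of the norms of the coefficient blocks. Hence $\nu_p\asymp\mu_p$.

*Upper bound.* Use the functions of Lemma 3 in (9). Then $T_n(C)\bar x=d$, and by (11),

$$(T_n(A)\bar x-b)_t\le\beta_te+\sum_{j\le t}\bigl(|[AX]_{t-j}|e+[Au]_{t-j}\bigr)\beta_j\le0.$$

The asserted error bound follows from Young's convolution inequality, because $\sum_{t<n}(t+1)^{\kappa-1}\rho^{-t}\asymp\Lambda_n$.

*Lower bound.* Lemma 2 gives $\nu_p\ge1$. This settles the case $\rho>1$, and any finite set of values of $n$. Let $\rho\le1$, and choose $\zeta$ with $|\zeta|=\rho$ and $\kappa(\zeta)=\kappa$. The dual of (5) is

$$\max\left\{e^Tw-\operatorname{Re}\operatorname{tr}V\ \middle|\ \begin{array}{l}\|A(|z|)^Tw+C(|z|)^Tv\|_1+\|A(z)^TW+C(z)^TV\|_{\rm sum}\le1\\ w\ge0,\quad|\operatorname{Re}W_{il}|+|\operatorname{Im}W_{il}|\le w_i\end{array}\right\}.\tag{14}$$

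Here $w\in\mathbb R^m$, $v\in\mathbb R^k$, $W\in\mathbb C^{m\times k}$ and $V\in\mathbb C^{k\times k}$. The norm $\|\cdot\|_{\rm sum}$ adds the absolute values of the real and imaginary parts of all entries.

Put $\iota=0$ if $\rho<1$ and $\iota=1$ if $\rho=1$. Take the rational optimal solution of (14) along $z=s\zeta/\rho$, and divide it by $(\rho-s)^\iota$. Regard the resulting $(w,v)$ as a rational function of $s$ near $\rho$, and $(W,V)$ as a rational function of $z$ near $\zeta$. At these respective points:

(a) some entry has a pole of order at least $\kappa+\iota$, by (7);

(b) $w_i\ge0$ and $w_i\ge|W_{il}|$ for $s$ just below $\rho$;

(c) $A^Tw+C^Tv$ and $A^TW+C^TV$ have poles of order at most $\iota$.

Now replace $(w,v)$ and $(W,V)$ by their principal parts at $\rho$ and $\zeta$. The expressions in (c) become polynomials, plus at most a simple pole on the unit circle when $\iota=1$. Their coefficient sequences are therefore finitely supported if $\iota=0$ and bounded if $\iota=1$. In either case their first $n$ coefficients have $p^*$-norm $O(n^{\iota/p^*})$.

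If $w_i$ has a pole of order $j\ge1$, then $\rho^t[w_i]_t$ is a polynomial in $t$ of degree $j-1$. By (b) its leading coefficient is positive, and $\zeta^t[W_{il}]_t$ is a polynomial of degree at most $j-1$. If $w_i$ had no pole, both principal parts vanish. Hence there are $\Gamma$ and $t_0$ such that

$$[w_i]_t\ge0,\qquad|[W_{il}]_t|\le\Gamma[w_i]_t\qquad(t\ge t_0).$$

Let $y_t=\Gamma[(w,v)]_t$, and let $y^l_t$ be column $l$ of the $t$th coefficient of $\binom WV$. Let $\mathcal F$ consist of the $2k+1$ real sequences

$$y,\qquad y+\operatorname{Re}y^l,\qquad y+\operatorname{Im}y^l\qquad(1\le l\le k),$$

with their terms for $t<t_0$ replaced by zero. In each of them the first $m$ components of every term are nonnegative. Applying $(A^T,C^T)$ to each gives a sequence whose first $n$ terms still have norm $O(n^{\iota/p^*})$. The vectors $y_t$ and $y^l_t$ can be recovered from $\mathcal F$ by subtraction, so (a) gives

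$$\sum_{f\in\mathcal F}\|f_t\|_\infty\ge\gamma\,t^{\kappa+\iota-1}\rho^{-t}\qquad\text{for all large }t.$$

Thus for each large $n$ the first $n$ terms of some $f\in\mathcal F$ have $p^*$-norm at least $\gamma n^{\kappa-1}\rho^{-n}$ if $\iota=0$, and at least $\gamma n^{\kappa+1/p^*}$ if $\iota=1$. Reverse these terms and use them as the multipliers in Lemma 2. This gives $\mu_p\ge\gamma\Lambda_n$. □

**Corollary 1.** *Let $(A(0),C(0))$ be strongly stable. The condition numbers of (4) are bounded in $n$ if and only if $C(z)$ has full row rank for $|z|\le1$ and $(A(s),C(s))$ is strongly stable for $0\le s\le1$.*

*If there are no equalities, then $\rho$ is the first $s>0$ at which $A(s)$ is not strongly stable, or $\infty$ if there is none. When $\rho$ is finite, $\mu_\infty(A(s))\asymp(\rho-s)^{-\kappa}$ as $s\uparrow\rho$.*

**Proof.** By the proof of Lemma 1, the stated conditions are equivalent to $\rho>1$. Without equalities, (5) is $\min\{\|u\|_\infty: A(|z|)u\le-e\}$. This is the dual of the linear program of [12, Theorem 3] for the matrix $A(|z|)$. □

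For a scalar polynomial $a$ with $a(0)\ne0$, the inequalities $T_n(a)x\le b$ are thus governed by the least *positive* zero of $a$ and its multiplicity. For $a=1+2z$ the equations have a condition number of order $2^n$, while that of the inequalities is bounded.

**Remark 3.** The ratio $\mu_p/\Lambda_n$ need not converge. For $a=4z^2-1$ we have $\Lambda_n=2^n$ and $\mu_\infty(T_n(a))=(4^{\lceil n/2\rceil}-1)/3$.

The following example shows why (5) must couple the points $z$ and $|z|$.

**Example 1.** For integers $i,j\ge1$ and $0\le l\le i$ let

$$C(z)=\begin{pmatrix}(1+z)^i&0\end{pmatrix},\qquad A(z)=\begin{pmatrix}(1+z)^l&-(1-z)^j\\-(1+z)^l&-(1-z)^j\end{pmatrix}.$$

In (5) the first entries of $X$ and $u$ are $(1+z)^{-i}$ and $0$. By symmetry and convexity the second entry of $X$ may be taken to be $0$. Hence $\rho=1$ and

$$\varphi(z)=\max\left\{\langle(1+z)^{-i}\rangle,\ \frac{1+\langle(1+z)^{l-i}\rangle}{(1-|z|)^j}\right\},\qquad\kappa=\max\{i,\ i+j-l\}.$$

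For every $l$, the equalities alone have a singularity of order $i$ at $-1$, and on the positive axis the system has one of order $j$ at $1$. Yet as $l$ varies, the exponent of growth takes every integer value from $\max\{i,j\}$ to $i+j$. The two inequalities together bound the absolute value of an oscillating solution of the equalities, and this absolute value is then summed $j$ times.

## 3. Growth of the Condition Number of a Linear Program

Let $H(z)$ be a real $m\times r$ polynomial matrix of degree $\ell$, put $T=T_n(H)$, and consider

$$\text{minimize}\ \{g^Tx\mid Tx\ge h,\ x\ge0\}.\tag{15}$$

The vectors $g$ and $h$ are arbitrary and may depend on $n$. Following [12, Section 3], the condition number of (15) is the condition number $\nu_p(B)$ of the matrix $B$ of its optimality conditions

$$-Tx\le-h,\quad-x\le0,\quad T^Ty\le g,\quad-y\le0,\quad g^Tx-h^Ty\le0.\tag{16}$$

As observed in [12], this system is never strongly stable, so Theorem 1 does not apply to it directly. We obtain a lower bound from the value of the matrix game $H(s)$,

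$$\operatorname{val}(s)=\max\{\min_i(H(s)x)_i\mid x\ge0,\ e^Tx=1\}.$$

**Theorem 2.** *Suppose that $\operatorname{val}(0)\ne0$ and that $\operatorname{val}$ has a positive zero. Let $\rho$ be the least one. Then $|\operatorname{val}(s)|\asymp(\rho-s)^\kappa$ as $s\uparrow\rho$, for some positive integer $\kappa$. There is $\gamma>0$, depending only on $H$, such that for all $n$, $p$, $g$ and $h$,*

$$\nu_p(B)\ge\gamma\begin{cases}n^{1-\kappa}\rho^{n}&\text{if }\rho>1,\\n^\kappa&\text{if }\rho=1,\\n^{\kappa-1}\rho^{-n}&\text{if }\rho<1.\end{cases}\tag{17}$$

**Proof.** We have $\|B\|_p\ge1$, and zero columns do not affect $\mu_p$. By Lemma 2 it therefore suffices to bound $\mu_p$ from below for the primal constraints or for the dual constraints. Replacing $H$ by $-H^T$ and reversing the periods exchanges these two systems and changes the sign of $\operatorname{val}$. So we may assume that $\operatorname{val}(0)>0$.

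The primal constraints have the form (4), with $A=-\binom HI$ and no equalities. For $s\ge0$,

$$\varphi(s)=\min\{\|u\|_\infty\mid H(s)u\ge e,\ u\ge e\}.$$

A feasible $u$ gives $\operatorname{val}(s)\ge1/e^Tu$. Conversely, if $\operatorname{val}(s)>0$ and $x$ is an optimal strategy, then $u=e+(1+\|H(s)\|_\infty)x/\operatorname{val}(s)$ is feasible. Hence $\rho$ is the radius of Section 2, and $\varphi\asymp1/\operatorname{val}$ on $[0,\rho)$. Lemma 1 gives the integer $\kappa$, and Theorem 1 gives (17) for $\rho\le1$.

Let $\rho>1$. Since $\operatorname{val}$ is not constant, $\ell\ge1$. Since $\nu_p(B)\ge1$ by Lemma 2, we may assume that $n>\ell$. The dual constraints have the matrix $D=\binom{T^T}{-I}$. The nonnegative dependencies among its rows form the pointed cone

$$\mathcal K=\{f=(x,\xi)\ge0\mid D^Tf=Tx-\xi=0\}.$$

Because $A(\rho)$ is not strongly stable, Gordan's theorem gives a nonzero $(w,v)\ge0$ with $H(\rho)^Tw+v=0$. Define on $\mathcal K$ the nonnegative linear functions

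$$F(f)=w^T\xi_0+v^Tx_0,\qquad G(f)=\sum_{t=n-\ell}^{n-1}e^Tx_t.$$

For $f\in\mathcal K$ put $x(z)=\sum_{t<n}x_tz^t$. Then

$$0=w^TH(\rho)x(\rho)+v^Tx(\rho)=\sum_{t<n}\rho^t(w^T\xi_t+v^Tx_t)+\sum_{t\ge n}\rho^tw^T[Hx]_t.$$

If $G(f)=0$ the last sum vanishes, and so $F(f)=0$. Thus

$$f\in\mathcal K,\ F(f)>0\quad\Longrightarrow\quad G(f)>0.\tag{18}$$

Let $x^*$ consist of the first $n$ coefficients of the function $u$ of Lemma 3, and put $f^*=(x^*,Tx^*)$. By (11), $f^*\in\mathcal K$ and $F(f^*)\ge e^Tw+e^Tv>0$. Also $G(f^*)\le\Gamma n^{\kappa-1}\rho^{-n}$. Write $f^*$ as a sum of vectors on extreme rays of $\mathcal K$. Among the summands with $F>0$ there is one, say $f$, whose ratio $G/F$ is at most that of $f^*$. By (18),

$$0<G(f)\le\Gamma n^{\kappa-1}\rho^{-n}F(f).$$

Choose a positive component of $f$ that is counted in $G(f)$, and set it to zero to obtain $f'$. The extreme rays of $\mathcal K$ have minimal supports, so no nonzero element of $\mathcal K$ has its support within that of $f'$. By Gordan's theorem the corresponding rows of $D$ are strongly stable. Period $0$ has not been changed, so $\|f'\|_{p^*}\ge\gamma F(f)$. The rows of $D$ have bounded norms and $D^Tf=0$, so $\|D^Tf'\|_{p^*}\le\Gamma G(f)$. Lemma 2 now gives $\mu_p(D)\ge\gamma n^{1-\kappa}\rho^n$. □

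**Remark 4.** In a von Neumann model [10], $H(z)=zH_1-H_0$, where the output matrix $H_1$ and the input matrix $H_0$ are nonnegative and $H_0$ has no zero column. Then $\operatorname{val}(0)<0$. Let $\alpha$ be the largest number such that $H_1x\ge\alpha H_0x$ for some nonzero $x\ge0$, and suppose that $\alpha>0$. Then $\rho=1/\alpha$. So the condition number of (15) grows exponentially whenever the expansion factor $\alpha$ differs from $1$.

Finally we show that (17) is attained for every $\rho$, with $\kappa=1$ and $p=\infty$.

**Example 2.** Let $H(z)=1-z/\rho$, and let $g$ and $h$ both be the first unit vector. Put $\Theta_n=\sum_{t\le n}\max\{\rho,1/\rho\}^t$. We claim that $\nu_\infty(B)\asymp\Theta_n$.

The lower bound is (17), and $\|B\|_\infty$ is bounded. By Remark 2, $\mu_\infty(B)=e^Tw$ for some $w\ge0$ with $\|B^Tw\|_1\le1$ whose support $J$ is a strongly stable set of rows. It therefore suffices to find a vector of norm $O(\Theta_n)$ that satisfies the homogeneous inequalities in $J$ with slack at least $1$. The vector

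$$x_0=1,\qquad x_t=1+x_{t-1}/\rho,\qquad y_0=2,\qquad y_{t+1}=\max\{1,\rho(y_t+1)\}$$

does this for all the inequalities of (16) except $y_{n-1}\le0$.

If that inequality belongs to $J$, take the longest final segment contained in $J$ of the chain

$$x_0\le y_0,\quad y_0\le y_1/\rho,\quad\dots,\quad y_{n-2}\le y_{n-1}/\rho,\quad y_{n-1}\le0.$$

The variables on the left sides of this segment are negative in every strict solution, so $J$ contains no sign constraint on them. Redefine them, working backwards, so that each inequality of the segment has slack $1$. Their new values are $O(\Theta_n)$. The only other inequality of $J$ that can involve them is $x_0/\rho\le x_1$, whose slack does not decrease. This proves the claim.

For $\rho>1$ this program describes a stock that decays by a fixed factor in each period. The condition number of its constraints is bounded by Theorem 1, while that of the program has the exact order $\rho^n$. For general $H$, Theorem 2 gives only a lower bound, and the exact order of $\nu_p(B)$ remains open.

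## REFERENCES

1. D. Applegate, O. Hinder, H. Lu and M. Lubin: "Faster first-order primal-dual methods for linear programming using restarts and sharpness," Mathematical Programming 201, 2023, 133-184.
2. J.-P. Aubin, H. Frankowska and C. Olech: "Controllability of convex processes," SIAM Journal on Control and Optimization 24, 1986, 1192-1211.
3. M. Bogoya, A. Böttcher, M. Ferrari, S. M. Grudsky and S. Serra-Capizzano: "Condition numbers of block Toeplitz matrices and stability of space-time IgA approximations for the wave and Schrödinger equations," arXiv:2608.24151, 2026.
4. A. Böttcher and S. M. Grudsky: "Spectral properties of banded Toeplitz matrices," SIAM, Philadelphia, 2005.
5. M. Einsiedler, R. Mouat and S. Tuncel: "When does a submodule of $(\mathbb R[x_1,\dots,x_k])^n$ contain a positive element?," Monatshefte für Mathematik 140, 2003, 267-283.
6. G. H. Hardy, J. E. Littlewood and G. Pólya: "Inequalities," second edition, Cambridge University Press, Cambridge, 1952.
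7. A. J. Hoffman: "On approximate solutions of systems of linear inequalities," Journal of Research of the National Bureau of Standards 49, 1952, 263-265.
8. R. G. Jeroslow: "Asymptotic linear programming," Operations Research 21, 1973, 1128-1141.
9. T. Kailath: "Linear systems," Prentice-Hall, Englewood Cliffs, New Jersey, 1980.
10. J. G. Kemeny, O. Morgenstern and G. L. Thompson: "A generalization of the von Neumann model of an expanding economy," Econometrica 24, 1956, 115-135.
11. W. Li: "The sharp Lipschitz constants for feasible and optimal solutions of a perturbed linear program," Linear Algebra and Its Applications 187, 1993, 15-40.
12. O. L. Mangasarian: "A condition number for linear inequalities and linear programs," University of Wisconsin MRC Technical Summary Report #2231, June 1981.
13. J. Peña, J. C. Vera and L. F. Zuluaga: "New characterizations of Hoffman constants for systems of linear constraints," Mathematical Programming 187, 2021, 79-109.
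14. V. N. Phat and T. C. Dieu: "On the Krein-Rutman theorem and its applications to controllability," Proceedings of the American Mathematical Society 120, 1994, 495-500.
15. R. T. Rockafellar: "Monotone processes of convex and concave type," Memoirs of the American Mathematical Society 77, 1967.
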